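\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Exact Null Controllability of Stochastic Systems with Multiplicative Noise and Commensurate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a linear It\^o system with constant coefficients and commensurate point delays can be brought to rest in finite time by an adapted square integrable control. Delays may occur in the state and the input, in both drift and diffusion, and no rank assumption is made. The main contribution is a necessary and sufficient B\'ezout criterion, together with an equivalent Rank criterion. One of its three conditions characterizes approximate null controllability, and also open-loop mean-square stabilizability at every rate. It follows that exact and approximate null controllability, which agree without noise and without delay, can differ when both are present. They agree again under Peng's full-rank condition. A criterion for discrete-time systems with delays is also given.
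\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ system} with delay is not at rest merely because its state vanishes at one instant. The stored past must vanish too, so null controllability is an infinite-dimensional problem. For deterministic linear systems with commensurate delays the answer is classical: Olbrot and Pandolfi \cite{OP} proved that null controllability is equivalent to spectral controllability. Its relation to approximate null controllability was studied in \cite{Col}. The underlying algebra, a ring of entire functions that are rational in $s$ and polynomial in $e^{-s}$, was developed in \cite{KKT,GL}.

For It\^o systems with multiplicative noise and no delay, Peng \cite{Peng} obtained a rank criterion when the control matrix in the diffusion has full row rank; see also \cite{WYYY}. Approximate controllability was characterized in \cite{BQT,Gor}. Recently L\"u and Wang \cite{LW} settled the delay-free problem for arbitrary rank, and proved that exact and approximate null controllability coincide. In infinite dimensions, \cite{ST} characterizes null controllability by a singular operator Riccati equation.

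Less is known when noise and delay occur together. The results of \cite{Kla} concern the value of the state at one instant, and \cite{XZ18} treats stabilization under input delays. In discrete time, Xu and Zhang \cite{XZ} gave Gramian and Rank criteria under a full-rank and an invertibility assumption, and Hautus tests were added in \cite{Zuo}. For an input or state delay in the drift, \cite{XZ} gives sufficient conditions for reaching zero at one instant. That paper is our starting point. We know of no necessary and sufficient algebraic condition for bringing a general stochastic delay system to rest.

We give such a condition for constant coefficients and commensurate point delays (Theorems \ref{t1} and \ref{t2}). We also characterize approximate null controllability (Theorem \ref{t3}) and treat discrete time (Theorem \ref{t4}). The answer is not a combination of \cite{OP} and \cite{LW}. Every correction of the noise creates new noise, which must be corrected in turn. Without delay, infinitely many corrections fit into a finite interval. With delay they may not: the system
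\[
dx(t)=u(t)dt+x(t-1)dw(t)
\]
is approximately, but not exactly, null controllable. The key technique is to split a trajectory, by the Wiener--It\^o expansion, into deterministic impulse responses, and to examine the last time at which each direction of the state space receives noise.

Section II formulates the problem, and Section III reduces it to deterministic ones. Sections IV and V treat exact and approximate null controllability. Discrete time is the subject of Section VI. Examples and conclusions follow in Sections VII and VIII.

Notation: $\partial=d/dt$, $\delta$ is the Dirac mass at $0$, and $\hat f$ is the Laplace transform of $f$. A distribution is \emph{causal} if it is supported in $[0,\infty)$. We write $\R[s]$, $\R(s)$ and $\cE$ for real polynomials, real rational functions and entire functions. For a process, $\|v\|^2=E\int_0^\infty|v(t)|^2dt$. The constant $c$ may change from line to line.

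\section{Problem Formulation}

Choose the unit of time so that all delays are integers, and let $(\mu x)(t)=x(t-1)$. Consider
\begin{equation}\label{sys}
dx(t)=[Ax+Bu](t)\,dt+\sum_{l=1}^d z_l(t)\,dw_l(t),\qquad z_l=\bar A_lx+\bar B_lu,
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and $w$ is a standard $d$-dimensional Brownian motion. The coefficients $A,B,\bar A_l,\bar B_l$ are real matrix polynomials in $\mu$ of degree at most $r$, where $r\ge1$. Stacking over $l$ defines $\bar A$, $\bar B$ and $z=\bar Ax+\bar Bu$.

An initial datum is a deterministic triple $\varphi=(x(0),x|_{[-r,0)},u|_{[-r,0)})\in\R^n\times L^2\times L^2$. Controls are progressively measurable for the augmented filtration of $w$, with $E\int_0^T|u|^2dt<\infty$ for all $T$. The distance from rest is measured by
\begin{equation}\label{rho}
\rho(T)^2=E|x(T)|^2+E\int_{T-r}^T\big(|x(t)|^2+|u(t)|^2\big)dt .
\end{equation}

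\begin{definition}
System (\ref{sys}) is \emph{exactly null controllable} if for each $\varphi$ there are $T\geq r$ and a control with $\rho(T)=0$. Equivalently, $x$ and $u$ can be made to vanish after a deterministic time.
\end{definition}

\begin{definition}
System (\ref{sys}) is \emph{approximately null controllable} if for each $\varphi$ there is $T\ge r$ with $\inf_u\rho(T)=0$. It is \emph{stabilizable at every rate} if for each $\varphi$ and $\gamma>0$ some control gives $\|e^{\gamma t}x\|+\|e^{\gamma t}u\|<\infty$.
\end{definition}

\begin{remark}\label{hist}
We may set $x=0$ and $u=0$ for $t<0$ if we add forcing terms $f$ to the drift and $f_l$ to $z_l$. These are deterministic $L^2$ functions supported in $[0,r]$, and they depend linearly and boundedly on $\varphi$.
\end{remark}

\section{Reduction to Deterministic Problems}

Let $\cR=\R(s)[\mu]$. Substituting $\mu=e^{-s}$ embeds $\cR$ in the meromorphic functions. Define
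\[
\cH=\{f\in\cR: f\text{ is entire}\},\qquad
\cP=\Big\{\sum_kf_k(s)\mu^k\in\cR:\text{ each $f_k$ is strictly proper}\Big\}.
\]
For instance, $s\in\cH$, $1/s\in\cP$, and $(1-\mu)/s$ lies in both. We identify $f\in\cR$ with the causal distribution whose transform it is. Elements of $\cP$ are piecewise smooth functions. An element $f$ of $\cH$ may contain derivatives of Dirac masses, but it is supported in $[0,\deg_\mu f]$: for larger $t$ it equals the sum of the residues of $e^{st}f(s)$.

The criteria concern the B\'ezout equation
\begin{equation}\label{bez}
(sI-A)X-BU=I .
\end{equation}
The \emph{noise matrices} of a solution are $Y_l=\bar A_lX+\bar B_lU$. Given a basis of $\R^n$, divided into consecutive blocks, consider the following conditions on these $n\times n$ matrices written in that basis.
\begin{itemize}
\item[(C1)] Equation (\ref{bez}) has a solution $(X,U)$ over $\cH$ whose noise matrices $Y_l$ are strictly upper triangular.
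\item[(C2)] It has a solution $(\tilde X,\tilde U)$ over $\cP$ whose noise matrices $\tilde Y_l$ are block upper triangular.
\item[(C3)] For these two solutions, the diagonal blocks of all $Y_l$ and $\tilde Y_l$ do not contain $\mu$.
\end{itemize}

We first decompose the trajectories of (\ref{sys}). A \emph{response} to $\xi\in\R^n$ is a deterministic, causal, locally square integrable pair $(x,u)$ with
\[
(\partial-A)x-Bu=\xi\delta .
\]
Its \emph{noise} is $z=\bar Ax+\bar Bu$, and $x$ is taken continuous on $[0,\infty)$.

Let $\Sigma$ be the set of strings $\sigma=((t_1,l_1),\dots,(t_k,l_k))$ with $k\ge0$, $0<t_1<\dots<t_k$ and $1\le l_i\le d$. It carries Lebesgue measure in the times and counting measure in the labels, and the empty string has mass one. Put $t_\sigma=t_k$ and $t_\emptyset=0$. Let $\sigma[t,l]$ be $\sigma$ followed by $(t_\sigma+t,l)$. Then
\begin{equation}\label{app}
(\sigma,t,l)\mapsto\sigma[t,l],\quad t>0,\quad\text{is a measure-preserving bijection onto }\Sigma\setminus\{\emptyset\}.
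\end{equation}
Expansion in iterated It\^o integrals \cite{Ito} is an isometry $F\mapsto(F_\sigma)$ from the square integrable functionals of $w$ onto $L^2(\Sigma)$.

\begin{lemma}\label{chaos}
Let $(x,u)$ solve (\ref{sys}) with datum $(\xi,0,0)$. Put $x^\sigma(t)=x(t_\sigma+t)_\sigma$, define $u^\sigma$ and $z^\sigma$ likewise, and set
\[
\xi^\emptyset=\xi,\qquad \xi^{\sigma[t,l]}=z_l^\sigma(t).
\]
For almost every $\sigma$, the pair $(x^\sigma,u^\sigma)$ is a response to $\xi^\sigma$ with noise $z^\sigma$. If $\rho^\sigma$ denotes (\ref{rho}) for this response, then for $T>0$
\begin{equation}\label{pars}
\int_{t_\sigma\le T}|\xi^\sigma|^2d\sigma<\infty,\qquad
\rho(T)^2=\int_{t_\sigma<T}\rho^\sigma(T-t_\sigma)^2d\sigma .
\end{equation}
\end{lemma}
Proof. By adaptedness, $x(t)_\sigma$ and $u(t)_\sigma$ vanish for $t<t_\sigma$. The kernel of $\sum_l\int_0^Tz_l\,dw_l$ at $\sigma[t,l]$ is $z^\sigma_l(t)$ when $t_\sigma+t\le T$. Taking kernels in the integral form of (\ref{sys}) gives, for almost every $\sigma$ with $t_\sigma\le T$,
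\[
x(T)_\sigma=\xi^\sigma+\int_{t_\sigma}^T[Ax+Bu](t)_\sigma\,dt .
\]
This is the equation of a response. Local square integrability and (\ref{pars}) follow from the isometry, (\ref{app}) and Fubini's theorem. \done

Next we pass from responses to algebraic solutions. Let $G\subset V$ be subspaces of $\R^n$. A vector in $\cR^n$ has \emph{type $(G,V)$} if its coefficient of $\mu^0$ takes values in $V$ and all its other coefficients take values in $G$. Define
\begin{multline*}
\sH(G,V)=\{\xi\in\R^n:\ (sI-A)x-Bu=\xi\text{ has a solution over }\cH\\
\text{with every $\bar A_lx+\bar B_lu$ of type }(G,V)\}.
\end{multline*}
Define $\sP(G,V)$ in the same way over $\cP$. Both are subspaces, and both increase with $G$ and $V$.

Let $\Pi$ be the orthogonal projection onto $G^\perp$, and put
\begin{equation}\label{M}
Q=\operatorname{diag}(\Pi,\dots,\Pi),\quad
M=\begin{bmatrix}sI-A&-B\\ Q\bar A&Q\bar B\end{bmatrix}=\sum_{j=0}^rM_j(s)\mu^j,\quad
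W=\{0\}\times Q(V^d).
\end{equation}
The size of $M$ is $\bar n\times\bar m$, where $\bar n=(d+1)n$ and $\bar m=n+m$. A response $v=(x,u)$ satisfies $Mv=(\xi\delta,Qz)$. Let $\cO$ be the ring of proper rational functions, and let $\Lambda$ be the $\R[s]$-module $\R[s]^{\bar n}\cap M\cH^{\bar m}$. An element of $\cH$ not containing $\mu$ is a polynomial, so the definitions read
\begin{align}
\xi\in\sH(G,V)&\iff(\xi,0)\in\Lambda+\R[s]W,\label{memH}\\
\xi\in\sP(G,V)&\iff(\xi,0)\in M\cP^{\bar m}+\cO W.\label{memP}
\end{align}
Since $\cR$ is a principal ideal domain, $M$ has a Smith form. After clearing denominators, it gives rows $S_i$ over $\R[s,\mu]$, rows $R_i$ over $\cR$, and elements $p_i\in\cR$, possibly zero, such that for $f\in\cR^{\bar n}$
\begin{equation}\label{smith}
S_iM=p_iR_i,\qquad f\in M\cR^{\bar m}\iff S_if\in p_i\cR\ \text{ for all }i .
\end{equation}

The next lemma is of a kind familiar from \cite{GL}.

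\begin{lemma}\label{loc}
Let $f\in M\cR^{\bar m}$. If $Mv=f$ has a holomorphic solution near every point of $\mathbb C$, then $f\in M\cH^{\bar m}$.
\end{lemma}
Proof. Choose $N$ over $\R[s,\mu]$ whose columns span $\ker M$ over the fraction field of $\cR$. They also span it over each field of meromorphic germs. Let $Mv=f$ with $v\in\cR^{\bar m}$. At each of the finitely many poles of $v$, a holomorphic solution has the form $v+N\eta$ for a meromorphic germ $\eta$. Let $\eta_0$ be the sum of the principal parts of these germs. Then $v+N\eta_0$ is an entire solution over $\mathbb C(s)[\mu]$. Averaging it with its coefficientwise conjugate gives a solution over $\cH$. \done

The following two lemmas concern responses whose noise lies in $G$ after a time shorter than the unit delay.

\begin{lemma}\label{high}
Suppose that $\xi$ has a compactly supported response with $z(t)\in V^d$ for almost all $t$ and $z(t)\in G^d$ for almost all $t>1/2$. Then $\xi\in\sP(G,V)$.
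\end{lemma}
Proof. Suppose not. By (\ref{memP}), $(\xi,0)$ has a nonzero class in the $\cO$-module $\cO[\mu]^{\bar n}/(M\cP^{\bar m}+\cO W)$. The ring $\cO$ is a local principal ideal domain with maximal ideal $s^{-1}\cO$. Hence the cyclic module generated by this class maps onto $\cO/s^{-1}\cO$. The latter is contained in $\R(s)/s^{-1}\cO$, which is divisible and therefore injective. So there is an $\cO$-linear map
\[
\lambda:\cO[\mu]^{\bar n}\to\R(s)/s^{-1}\cO
\]
that vanishes on $M\cP^{\bar m}+\cO W$ but not at $(\xi,0)$.

Represent each class in $\R(s)/s^{-1}\cO$ by its polynomial part. Then there are polynomial rows $\lambda_k(s)$, $k\geq0$, such that $\lambda(\sum f_k\mu^k)$ is the polynomial part of $\sum\lambda_kf_k$. In particular $\lambda_0W=0$, and $\pi(s)=\lambda_0(s)(\xi,0)$ is a nonzero polynomial. Since $\lambda$ annihilates the columns of $s^{-1}\mu^kM$, each row
\[
c_k=\sum_j\lambda_{k+j}M_j,\qquad k\ge0,
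\]
is constant.

Let $v$ be the response and $f=Mv$. On $J=(-1/2,1)$ consider the distribution $\sum_{k\ge0}\lambda_k(\partial)f(\cdot+k)$. Since $f$ is supported in $[0,1/2]$ and $f-(\xi\delta,0)$ takes values in $W$, this distribution equals $\pi(\partial)\delta$. It also equals
\[
\sum_{k,j}\lambda_k(\partial)M_j(\partial)v(\cdot+k-j)=\sum_{k\ge0}c_kv(\cdot+k)\qquad\text{on }J,
\]
because the terms with $k<j$ vanish on $J$. The sums are finite on $J$, as $v$ has compact support. Thus $\pi(\partial)\delta\in L^2(J)$, which is impossible. \done

\begin{lemma}\label{low}
There is $c=c(G,V)$ such that every compactly supported response to $\xi$ with $z(t)\in G^d$ for almost all $t>1/2$ satisfies
\[
\dist(\xi,\sH(G,V))\le c\int_0^{1/2}\dist(z(t),V^d)\,dt .
\]
\end{lemma}
Proof. Let $v$ be the response. Then $f=Mv=(\xi\delta,Qz)$ is supported in $[0,1/2]$.

\emph{Step 1: $\hat f$ is a combination of elements of $\Lambda$ with meromorphic coefficients.} Among the entries of $\hat f$ choose a basis $\{h_a\}$ of their span over $\R(s)$. Write $\hat f=\sum_ah_af_a$ with $f_a\in\R(s)^{\bar n}$. Let $\mathcal K$ be the $\R(s)$-span of the transforms of causal compactly supported distributions. It is an $\cR$-module, and $S_i\hat f=p_iR_i\hat v\in p_i\mathcal K$.

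Fix $i$. Let $r_a$ be the remainder of $S_if_a$ on division by $p_i$ in $\R(s)[\mu]$, with $r_a=S_if_a$ if $p_i=0$. Then
\begin{equation}\label{rem}
\sum_ah_ar_a=p_ig\qquad\text{for some }g\in\mathcal K .
\end{equation}
Suppose $p_ig\ne0$, and let $\nu=\deg_\mu p_i$. Multiply by a polynomial in $s$ to clear all denominators, and invert the transform. The left side is supported in $(-\infty,\nu-1/2]$. The support of the right side contains a point $t\ge\nu$. Indeed, the leading coefficient of $p_i$ acts as a nonzero differential operator with constant coefficients, and such an operator preserves the right endpoint of a compact support, by uniqueness for ordinary differential equations. This contradiction shows that both sides of (\ref{rem}) vanish.

Different powers of $\mu$ on the left now correspond to disjoint supports, so they vanish separately. By independence of the $h_a$, all $r_a$ are zero. By (\ref{smith}), $f_a\in M\cR^{\bar m}$, so a nonzero polynomial multiple of $f_a$ lies in $\Lambda$.

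\emph{Step 2: $\hat f\in\cE\Lambda$.} Choose a basis $g_1,\dots,g_{\bar n}$ of $\R[s]^{\bar n}$ and nonzero polynomials $q_1,\dots,q_k$ such that $q_1g_1,\dots,q_kg_k$ is a basis of $\Lambda$. By Step 1, $\hat f=\sum_{i\le k}\alpha_ig_i$, and the $\alpha_i$ are entire because $[g_1\cdots g_{\bar n}]$ has a polynomial inverse. Write $\alpha_i=q_i\beta_i+\pi_i$ with $\beta_i\in\cE$ and $\pi_i\in\R[s]$. The polynomial vector
\[
\sum_{i\le k}\pi_ig_i=\hat f-\sum_{i\le k}\beta_iq_ig_i
\]
belongs to $M\cR^{\bar m}$ by its first expression and to $M\cE^{\bar m}$ by its second. By Lemma \ref{loc} it belongs to $\Lambda$. Hence $\hat f\in\cE\Lambda$.

\emph{Step 3: the estimate.} Put $\Lambda_1=\Lambda+\R[s]W$ and choose bases for it as in Step 2. An entire vector lies in $\cE\Lambda_1$ exactly when certain of its coordinates are divisible by given polynomials and the others vanish identically. This is a family of equations $\ell(F)=0$, where each $\ell$ is a finite linear combination of derivatives at one point. For real polynomial vectors, the same equations describe $\Lambda_1$. By (\ref{memH}) and finite dimensionality, finitely many of them satisfy
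\[
\dist(\xi,\sH(G,V))\le c\sum_j|\ell_j(\xi,0)|\qquad(\xi\in\R^n).
\]
Let $y$ be the component of $z$ orthogonal to $V^d$. It is supported in $[0,1/2]$, and $(\xi,Q\hat y)\in\cE\Lambda_1$ by Step 2. Therefore $|\ell_j(\xi,0)|=|\ell_j(0,Q\hat y)|\le c\int_0^{1/2}|y|\,dt$. \done

\section{Exact Null Controllability}

The solution in (C1) stops in finite time but may be impulsive. The solution in (C2) has locally finite energy but need not stop. We first combine them. Note that under (C1) some solution over $\cP$ always exists, namely, for large $K$,
\begin{equation}\label{prop}
\tilde X=\sum_{k<K}s^{-k-1}A^k+s^{-K}XA^K,\qquad\tilde U=s^{-K}UA^K .
\end{equation}
In the next two lemmas we use the basis of (C1) as coordinates.

\begin{lemma}\label{ker}
Assume (C1). There are positive integers $L,\alpha$, a constant $c$ and, for $0<\eps\le1$, matrix functions $X_\eps,U_\eps$ with $(\partial-A)X_\eps-BU_\eps=\delta I$ such that, with $Y_{l,\eps}=\bar A_lX_\eps+\bar B_lU_\eps$:
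\begin{itemize}
\item[1.] $X_\eps,U_\eps,Y_{l,\eps}$ are supported in $[0,L]$ and bounded by $c\eps^{-\alpha}$.
\item[2.] $\|(Y_{l,\eps})_{ij}\|\le c\sqrt\eps$ for $i\ge j$.
\item[3.] If (C2) and (C3) also hold, then $Y_{l,\eps}$ is block upper triangular and its diagonal blocks are supported in $[0,\eps]$.
\end{itemize}
\end{lemma}
Proof. Take $(\tilde X,\tilde U)$ from (C2) in the situation of item 3, and from (\ref{prop}) otherwise. Let $q(s)$, of degree $\nu\geq1$, be a common denominator of their coefficients. Let $g$ be the causal function with transform $1/q$. Then $g^{(j)}(t)=O(t^{\nu-1-j})$ as $t\downarrow0$ for every $j\ge0$. Fix a smooth $\chi$ equal to $1$ for $t\le1/3$ and to $0$ for $t\ge2/3$. Put $g_\eps(t)=\chi(t/\eps)g(t)$, and define $\phi_\eps$ by
\[
q(\partial)g_\eps=\delta-\phi_\eps .
\]
Then $\phi_\eps\in C_c^\infty(0,\eps)$, and Leibniz' rule gives $|\phi_\eps^{(j)}|\le c_j\eps^{-j-1}$. Set
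\begin{equation}\label{mix}
X_\eps=\phi_\eps*X+(\delta-\phi_\eps)*\tilde X,
\end{equation}
and define $U_\eps$ likewise. The required equation follows from (\ref{bez}), and $Y_{l,\eps}$ is given by the same formula.

Let $L$ exceed the degrees in $\mu$ of both solutions and of their noise matrices. The first term in (\ref{mix}) is supported in $[0,L]$ and bounded by $c\eps^{-\alpha}$ for some $\alpha$. For the second, let $f_k(s)\mu^k$ be a monomial of an entry of $\tilde X$, $\tilde U$ or $\tilde Y_l$. Then
\[
(\delta-\phi_\eps)*f_k=(qf_k)(\partial)g_\eps .
\]
The right side is supported in $[0,\eps]$. The left side is bounded there uniformly in $\eps$, since $\int|\phi_\eps|\le c$. So the second term is uniformly bounded and supported in $\bigcup_{0\le k<L}[k,k+\eps]$. This proves item 1. It also proves item 2, since $(Y_l)_{ij}=0$ for $i\ge j$. Under (C3), the diagonal blocks of $Y_l$ are polynomials in $s$, and those of $\tilde Y_l$ have only the term $k=0$. Item 3 follows. \done

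We now cancel the noise in successive generations. The use of infinitely many corrections of polynomial cost on shrinking time scales is shared with the delay-free construction of \cite{LW}.

\begin{lemma}\label{series}
Assume (C1). There are a constant $c$ and a positive integer $\kappa$ with the following property. For each $\theta\in(0,1]$ and each $\varphi$, system (\ref{sys}) has a trajectory $(x,u)=\sum_{k\ge0}(x^k,u^k)$, linear in $\varphi$, such that $(x^k,u^k)$ vanishes after time $r+(k+1)L$, $\|x^0\|+\|u^0\|\le c|\varphi|$, and
\begin{equation}\label{est}
\|x^{k+1}\|+\|u^{k+1}\|+\sup_t\big(E|x^{k+1}(t)|^2\big)^{1/2}\le c^{k+1}\theta^{k-\kappa}2^{-k(k-1)/2}|\varphi| .
\end{equation}
If (C2) and (C3) also hold, then $(x,u)$ vanishes after time $r+(n+1)L+2$.
\end{lemma}
Proof. Define integers, downward from $b_n=0$, by
\[
a_j=2b_j+2,\qquad b_{j-1}=b_j+1+\alpha a_j .
\]
Put $\theta_k=2^{-k}\theta$. Let $X_{(k)}$ be the matrix whose $j$th column is that of $X_\eps$ with $\eps=\theta_k^{a_j}$. Define $U_{(k)}$ and $Y_{l,(k)}$ in the same way.

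With the notation of Remark \ref{hist} and $\eps=1$, put
\[
x^0=X_1x(0)+X_1*f,\qquad u^0=U_1x(0)+U_1*f,\qquad z_l^0=\bar A_lx^0+\bar B_lu^0+f_l .
\]
These functions vanish after $r+L$. Recursively, put
\[
\begin{bmatrix}x^{k+1}(t)\\u^{k+1}(t)\end{bmatrix}
=\sum_{l=1}^d\int_0^t\begin{bmatrix}X_{(k)}(t-\tau)\\U_{(k)}(t-\tau)\end{bmatrix}z_l^k(\tau)\,dw_l(\tau),
\qquad z^{k+1}=\bar Ax^{k+1}+\bar Bu^{k+1},
\]
taking progressively measurable versions. Then $z_l^{k+1}$ is the same stochastic convolution with kernel $Y_{l,(k)}$, and each step extends the support by at most $L$. Since $X_{(k)}(t)=I+\int_0^t[AX_{(k)}+BU_{(k)}]\,d\tau$ for $t\ge0$, the stochastic Fubini theorem gives
\begin{equation}\label{gen}
dx^{k+1}=[Ax^{k+1}+Bu^{k+1}]dt+\sum_lz_l^k\,dw_l,\qquad x^{k+1}(0)=0 .
\end{equation}

Let $\zeta_{k,j}=(\sum_l\|(z^k_l)_j\|^2)^{1/2}$. By It\^o's isometry and Lemma \ref{ker},
\[
\zeta_{k+1,i}\le c\sum_{j\le i}\theta_k^{a_j/2}\zeta_{k,j}+c\sum_{j>i}\theta_k^{-\alpha a_j}\zeta_{k,j}.
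\]
For $j\le i$ we have $b_i+a_j/2\ge b_j+1$, and for $j>i$ we have $b_i-\alpha a_j\ge b_j+1$. Hence $N_k=\sum_j\theta_k^{b_j}\zeta_{k,j}$ satisfies $N_{k+1}\le c\theta_kN_k$, and so
\[
N_k\le c^{k+1}\theta^k2^{-k(k-1)/2}|\varphi| .
\]
By the isometry again, the left side of (\ref{est}) is at most $c\theta_k^{-\kappa}N_k$, where $\kappa=\alpha a_1+b_1$. This gives (\ref{est}) after enlarging $c$. All series therefore converge. Adding (\ref{gen}) over $k$ to the equation of $x^0$ shows that $(x,u)$ solves (\ref{sys}).

Finally, assume (C2) and (C3), with blocks numbered $1,\dots,b$. We claim that block $\beta$ of every $z_l^k$ vanishes after
\[
t_{k,\beta}=r+(b-\beta+1)L+\sum_{i<k}\theta_i .
\]
This holds for $k=0$. By item 3 of Lemma \ref{ker}, block $\beta$ of $z_l^{k+1}$ is driven only by blocks $\beta'\ge\beta$ of the preceding generation. Those with $\beta'>\beta$ contribute nothing after $t_{k,\beta'}+L\le t_{k,\beta}$. Block $\beta$ contributes nothing after $t_{k,\beta}+\theta_k$. The claim follows by induction. Thus all $z^k$ vanish after $r+nL+2$, and all $(x^k,u^k)$ vanish at most $L$ time units later. \done

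For necessity we use one more construction. For $G\subset V$ put
\begin{equation}\label{theta}
Z_0=G,\qquad Z_{j+1}=Z_j+\big(V\cap\sH(G,Z_j)\big),\qquad
\Theta_G(V)=Z_n\cap\big(G+\sP(G,V)\big).
\end{equation}
The sequence $Z_j$ is constant from $j=n$ on. We have $G\subset\Theta_G(V)\subset V$, and $\Theta_G(V)$ increases with $G$ and $V$.

\begin{theorem}[B\'ezout criterion]\label{t1}
System (\ref{sys}) is exactly null controllable if and only if (C1)--(C3) hold for some basis of $\R^n$ and some division of it into blocks. In that case one time $T$ serves for all initial data, and the control can be chosen linear in $\varphi$ with $\|u\|\le c|\varphi|$.
\end{theorem}
Proof. ``Sufficiency.'' Apply Lemma \ref{series} with $\theta=1$.

``Necessity.'' We first find subspaces
\begin{equation}\label{flag}
0=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_b=\R^n,\qquad\Theta_{G_{\beta-1}}(G_\beta)=G_\beta\quad(1\le\beta\le b).
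\end{equation}
Let $e_1,\dots,e_n$ be the coordinate vectors. Bring each datum $(e_i,0,0)$ to rest and apply Lemma \ref{chaos}. Let $\sigma$ range over $n$ disjoint copies of $\Sigma$, one for each trajectory. Almost all the responses have compact support.

For $t\in\R$, let $V(t)$ be the smallest subspace containing $\xi^\sigma$ for almost all $\sigma$ with $t_\sigma>t$. This family is nonincreasing and right-continuous. It equals $\R^n$ for $t<0$ and $0$ for large $t$. Let $G_0,\dots,G_b$ be its values.

Fix consecutive values $G\subset V$. There is $t^*$ such that $V(t^*)=G$ and $V(t^*-\eps)=V$ for all small $\eps\in(0,1/2)$. Put
\[
\Gamma=\{\sigma:t^*-\eps<t_\sigma\le t^*\}.
\]
By (\ref{app}), almost every $\sigma\in\Gamma$ satisfies
\[
\xi^\sigma\in V,\qquad z^\sigma(t)\in V^d\ \text{ for a.e. }t,\qquad z^\sigma(t)\in G^d\ \text{ for a.e. }t>t^*-t_\sigma .
\]
By minimality of $V(t^*-\eps)$, any subspace containing $G$ and almost all $\xi^\sigma$, $\sigma\in\Gamma$, contains $V$. Lemma \ref{high} therefore gives $V\subset G+\sP(G,V)$.

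Next let $Z=Z_n$ be as in (\ref{theta}). Since $V\cap\sH(G,Z)\subset Z$, we have $\dist(\xi,Z)\le c\dist(\xi,\sH(G,Z))$ for $\xi\in V$. Apply Lemma \ref{low} to the pair $(G,Z)$, followed by the Cauchy--Schwarz inequality. For almost every $\sigma\in\Gamma$ this gives
\[
\dist(\xi^\sigma,Z)^2\le c\eps\sum_l\int_0^{t^*-t_\sigma}\dist(\xi^{\sigma[t,l]},Z)^2\,dt,
\]
with $c$ independent of $\eps$. The strings on the right again belong to $\Gamma$. By (\ref{app}), the integral $J=\int_\Gamma\dist(\xi^\sigma,Z)^2d\sigma$ satisfies $J\le c\eps J$. It is finite by (\ref{pars}), so $J=0$ for small $\eps$. Hence $Z=V$, which proves (\ref{flag}).

It remains to show that (\ref{flag}) implies (C1)--(C3). For the pair $(G_{\beta-1},G_\beta)$, extend a basis of $Z_j$ to one of $Z_{j+1}$ by vectors of $G_\beta\cap\sH(G_{\beta-1},Z_j)$, for $j=0,1,\dots$. These vectors form block $\beta$. Use their solutions over $\cH$ as the columns of $(X,U)$. The noise of such a column has type $(G_{\beta-1},Z_j)$. This gives (C1), and (C3) for $Y_l$. Also, $G_\beta\subset G_{\beta-1}+\sP(G_{\beta-1},G_\beta)$ and monotonicity give $G_\beta\subset\sP(G_{\beta-1},G_\beta)$ by induction. The corresponding solutions over $\cP$, for the same basis vectors, give (C2), and (C3) for $\tilde Y_l$. \done

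There is no need to search for the basis. Define $\Phi(G)=\Theta_G^n(\R^n)$, where powers denote iteration.

\begin{theorem}[Rank criterion]\label{t2}
System (\ref{sys}) is exactly null controllable if and only if $\dim\Phi^n(0)=n$.
\end{theorem}
Proof. The subspaces $\Theta_G^k(\R^n)$ decrease and stabilize within $n$ steps. By monotonicity, $\Phi(G)$ is the largest fixed point of $\Theta_G$, and it increases with $G$. If $\Phi^n(0)=\R^n$, the distinct subspaces $\Phi^k(0)$ satisfy (\ref{flag}). Conversely, (\ref{flag}) gives $G_\beta\subset\Phi(G_{\beta-1})\subset\Phi^\beta(0)$ by induction, and $b\le n$. By the proof of Theorem \ref{t1}, the existence of subspaces (\ref{flag}) is equivalent to exact null controllability. \done

\begin{remark}
The subspaces $\sH$ and $\sP$ are obtained by finitely many exact operations. In (\ref{memP}), one eliminates $\mu$ from the module generated by the columns of $M/s$ over $\R[1/s,\mu]$, and then solves a linear problem over $\cO$. In (\ref{memH}), division with remainder in (\ref{smith}) gives a basis of $\R[s]^{\bar n}\cap M\cR^{\bar m}$ and a solution for each basis vector. By Lemma \ref{loc}, $\Lambda$ is then cut out by local conditions at the finitely many poles $s_0$ of these solutions. As in the deterministic spectral test, these conditions involve the numbers $e^{-s_0}$.
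\end{remark}

\section{Approximate Null Controllability}

We now identify the meaning of (C1) alone. Put
\begin{equation}\label{chain}
V_0=0,\qquad V_{j+1}=\sH(V_j,V_j).
\end{equation}
This sequence increases and is constant from $j=n$ on. For a subspace $V$, take $G=V$ in (\ref{M}). Call a smooth row function $\psi:\R\to\R^{\bar n}$ an \emph{adjoint solution} if it grows at most exponentially as $t\to+\infty$ and $\langle\psi,Mv\rangle=0$ for all $v\in C_c^\infty((0,\infty);\R^{\bar m})$.

\begin{lemma}\label{adj}
If $\psi(0)(\xi,0)=0$ for every adjoint solution $\psi$, then $\xi\in\sH(V,V)$.
\end{lemma}
Proof. Put $f=(\xi,0)$. We check the hypotheses of Lemma \ref{loc}.

Suppose that $Mv=f$ has no holomorphic solution near $s_0$. By the Smith form over the ring of holomorphic germs, it has no solution modulo some power of $s-s_0$. Hence a finite combination of derivatives at $s_0$ annihilates the range of $M$ but not $f$. On Laplace transforms this functional is the pairing with a polynomial row times $e^{-s_0t}$. The real and imaginary parts of that function are adjoint solutions, contrary to the hypothesis. So local solutions exist everywhere.

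Put $g_i=S_if$. By (\ref{smith}) and local solvability, $g_i=0$ if $p_i=0$. If $p_i\neq0$, then $g_i/p_i$ is holomorphic away from the finitely many poles of $R_i$. Write $g_i/p_i=g/p$ with $g,p$ coprime in $\cR$. A relation $ag+bp=1$ shows that $1/p$ has finitely many poles, so $p$ has finitely many zeros. By Hadamard's factorization theorem and the independence of exponentials over $\mathbb C(s)$, $p$ is a rational function times $\mu^k$.

Suppose $k>0$. If $\mu^j$ is the lowest power of $\mu$ in $g_i$, then $\mu^{j+1}$ divides $p_i$, and hence $S_iM$. So $S_iMv$ vanishes on $(-\infty,j+1)$ for causal $v$, whereas the distribution $g_i$ is nonzero near $t=j$. Choose $\chi\in C_c^\infty(j-1,j+1)$ with $\langle\chi,g_i\rangle\ne0$. The identity $\langle\psi,\cdot\rangle=\langle\chi,S_i\,\cdot\rangle$ defines a compactly supported adjoint solution with $\psi(0)f\ne0$, again a contradiction.

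Thus $k=0$ for each $i$, and $f\in M\cR^{\bar m}$ by (\ref{smith}). Lemma \ref{loc} gives $f\in\Lambda$. \done

\begin{theorem}\label{t3}
For system (\ref{sys}) the following statements are equivalent:
\begin{itemize}
\item[1.] It is approximately null controllable.
\item[2.] It is stabilizable at every rate.
\item[3.] (C1) holds in some basis.
\item[4.] $\dim V_n=n$ in (\ref{chain}).
\end{itemize}
If they fail, there are $c,\gamma>0$ such that every trajectory with datum $(\xi,0,0)$ satisfies
\begin{equation}\label{lower}
\rho(T)\ge c\,e^{-\gamma T}\dist(\xi,V_n)\qquad\text{for all }T>0 .
\end{equation}
\end{theorem}
Proof. Item 4 implies item 3: choose a basis adapted to (\ref{chain}) and use the corresponding solutions as columns.

Assume item 3. In Lemma \ref{series} the supports grow linearly in $k$, while the bound (\ref{est}) decays faster than any exponential. This gives item 2. For $T=2r+(\kappa+2)L+1$, only the terms of (\ref{est}) with $k\ge\kappa+1$ contribute on $[T-r,T]$. Hence $\rho(T)\le c\theta|\varphi|$, and letting $\theta\to0$ gives item 1.

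Suppose now that item 4 fails, and put $V=V_n=\sH(V,V)$. By Lemma \ref{adj} and linear duality, every row of the projection $\Pi$ onto $V^\perp$ occurs as the first $n$ entries of $\psi(0)$ for an adjoint solution $\psi$. Let $v=(x,u)$ be a response to $\xi$, and let $v_\tau=v1_{[0,\tau)}$. By density in $L^2(0,\tau)$, we have $\langle\psi,Mv_\tau\rangle=0$. Moreover,
\[
Mv_\tau=\big(\xi\delta-x(\tau)\delta(\cdot-\tau),\ Qz1_{[0,\tau)}\big)+h,
\]
where $h$ is supported in $[\tau,\tau+r]$ and $\|h\|\le c\rho(\tau)$. Thus, for a constant $c_0$ independent of $v$ and $\tau$,
\[
|\Pi\xi|\le c_0\int_0^\tau e^{c_0t}|Qz(t)|\,dt+c_0e^{c_0\tau}\rho(\tau).
\]
With $\gamma=c_0+c_0^2$, the Cauchy--Schwarz inequality gives
\[
|\Pi\xi|^2\le\int_0^\tau e^{2\gamma t}|Qz(t)|^2dt+2c_0^2e^{2\gamma\tau}\rho(\tau)^2 .
\]
Apply this to the responses of Lemma \ref{chaos} with $\tau=T-t_\sigma$. Multiply by $e^{2\gamma t_\sigma}$ and integrate over $t_\sigma<T$. By (\ref{app}) and (\ref{pars}),
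\[
|\Pi\xi|^2+J\le J+2c_0^2e^{2\gamma T}\rho(T)^2,\qquad
J=\int_{0<t_\sigma<T}e^{2\gamma t_\sigma}|\Pi\xi^\sigma|^2d\sigma<\infty .
\]
This proves (\ref{lower}). For $\xi\notin V$ it excludes item 1. It also gives $\int_r^\infty e^{2\gamma T}\rho(T)^2dT=\infty$, which excludes item 2. \done

\begin{corollary}\label{cor}
Exact null controllability of (\ref{sys}) is equivalent to the statements of Theorem \ref{t3} in each of the following cases:
\begin{itemize}
\item[1.] There is no noise.
\item[2.] There is no delay.
\item[3.] $\bar B$ has a right inverse that is polynomial in $\mu$. This includes Peng's condition that $\bar B$ be constant of rank $dn$.
\end{itemize}
\end{corollary}
Proof. We assume (C1) and obtain (C1)--(C3). In case 1, use (\ref{prop}).

In case 2, equation (\ref{bez}) and the triangularity requirement are linear equations over $\R[s]$. They have an entire solution, hence a polynomial one by the Smith form over $\R[s]$. Use that solution, $\tilde X=(sI-A)^{-1}$, $\tilde U=0$, and a single block.

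In case 3, choose $F(\mu)$ with $\bar A+\bar BF=0$. Let $p$ and $C$ be the determinant and the adjugate of $sI-A-BF$. Put
\[
e=(1-s^{-n}p)^K,\qquad g=s^{-n}\sum_{k<K}(1-s^{-n}p)^k,
\]
so that $gp+e=1$. Then $\tilde X=gC+eX$ and $\tilde U=gFC+eU$ solve (\ref{bez}). Since $1-s^{-n}p\in\cP$, their entries lie in $\cP$ for large $K$. The noise matrices $\tilde Y_l=eY_l$ are strictly upper triangular. Take blocks of size one. \done

\begin{remark}
Cases 1 and 2 recover the known agreement of the two notions \cite{OP,Col,LW}. Case 3 extends the null controllability criterion of \cite{Peng} to commensurate delays.
\end{remark}

\section{Discrete-Time Systems with State and Input Delays}

Consider the model of \cite{XZ}, now with arbitrary matrix polynomials in $\mu$ as coefficients:
\begin{equation}\label{dsys}
x(k+1)=[Ax+Bu](k)+w(k)z(k),\qquad z=\bar Ax+\bar Bu .
\end{equation}
The scalars $w(k)$ are independent, with mean zero and variance one. The control $u(k)$ is a square integrable function of $w(0),\dots,w(k-1)$. Exact null controllability again means that, from every deterministic history, $x$ and $u$ can be made to vanish after a deterministic time. Without delay this is the notion of \cite{XZ}. With delay it is stronger than the requirement $x(N+1)=0$ used there.

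\begin{theorem}\label{t4}
System (\ref{dsys}) is exactly null controllable if and only if there are polynomial matrices $X(\mu),U(\mu)$ such that
\[
(I-\mu A)X-\mu BU=I
\]
and $Y=\bar AX+\bar BU$ is strictly upper triangular in some basis of $\R^n$.
\end{theorem}
Proof. ``Sufficiency.'' After extension by zero to $k<0$, the system reads $(I-\mu A)x-\mu Bu=g^0+\mu(wz)$. Here $g^0$ is a finitely supported, predictable, square integrable process that accounts for the initial datum. Define $g^{j+1}=\mu(w\,Yg^j)$. These processes have the same three properties, and $g^n=0$ by triangularity. With $g=\sum_{j<n}g^j$, the pair $x=Xg$, $u=Ug$ solves the system and has finite support.

``Necessity.'' Bring to rest the $n$ trajectories with $x(0)=e_i$ and zero past. For a finite set $\sigma$ of nonnegative integers put $t_\sigma=1+\max\sigma$, with $t_\emptyset=0$, and
\[
x^\sigma(k)=E\Big[x(t_\sigma+k)\prod_{j\in\sigma}w(j)\Big].
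\]
Define $u^\sigma,z^\sigma$ likewise, and let $\xi^\sigma=x^\sigma(0)$. These sequences vanish for $k<0$ and for large $k$. By independence, for $k\ge0$,
\[
x^\sigma(k+1)=[Ax^\sigma+Bu^\sigma](k),\qquad z^\sigma(k)=\xi^{\sigma\cup\{t_\sigma+k\}} .
\]
Let $V(t)$ be the span of all $\xi^\sigma$ with $t_\sigma\ge t$, over the $n$ trajectories. It decreases from $V(0)=\R^n$ to $0$. Taking generating functions and linear combinations, each $\xi\in V(t)$ has a polynomial solution of $(I-\mu A)x-\mu Bu=\xi$ whose noise has coefficients in $V(t+1)$. Choose a basis adapted to these subspaces, smallest first, and use the solutions as columns of $(X,U)$. \done

\section{Examples}

\begin{example}
Let $B=I$ and $\bar B=0$, with $A$ and $\bar A_l$ arbitrary. Then $X=0$, $U=-I$ satisfies (C1) in every basis, so the system is approximately null controllable. Every solution over $\cP$ satisfies $s\tilde Y_l\to\bar A_l$ coefficientwise as $s\to\infty$. The solution $\tilde X=I/s$, $\tilde U=-A/s$ has $s\tilde Y_l=\bar A_l$. By Theorem \ref{t1}, the system is exactly null controllable if and only if the $\bar A_l(\mu)$ have a common block upper triangular form with delay-free diagonal blocks. In particular,
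\[
dx(t)=u(t)dt+[ax(t)+bx(t-1)]dw(t)
\]
is exactly null controllable if and only if $b=0$.
\end{example}

\begin{example}
An input delay alone can separate the two notions. Consider
\[
dx_1=u_1(t)dt+u_2(t-1)dw,\qquad dx_2=u_2(t-1)dt+x_1(t)dw .
\]
The solution $X=\operatorname{diag}(0,(1-\mu)/s)$, $U=-I$ has $Y_{12}=-\mu$ as its only nonzero noise entry, so (C1) holds. Suppose $\Theta_0(V)=V$. A noise vector of type $(0,V)$ has $u_2=0$. Then $sx_2=\xi_2$, which forces $\xi_2=0$ over $\cH$. Hence $V\subset\R e_1$. A noise vector of type $(0,V)$ now also has $x_1=0$. Then $u_1=-\xi_1$, which forces $\xi_1=0$ over $\cP$. Thus $V=0$ and $\Phi(0)=0$.

The system is therefore approximately, but not exactly, null controllable. With the delay removed it is exactly null controllable, by Corollary \ref{cor} with $X=0$, $U=-I$.
\end{example}

\begin{example}
The system
\[
dx_1=u_1dt+u_2dw,\qquad dx_2=[ax_2(t)+x_1(t)-cx_1(t-1)+bu_2+u_3]dt+u_3dw
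\]
satisfies Peng's condition, and its drift is spectrally controllable for all $a,b,c$. Zero noise means $u_2=u_3=0$, which leaves $(s-a)x_2=\xi_2+(1-c\mu)x_1$ with $x_1$ free. So $V_1=\R^2$ if $c\ne e^a$, and $V_1=\R e_1$ otherwise. In the latter case $u_2$ becomes free at the next step, and $V_2=\R^2$ if $b\neq0$, while $V_2=V_1$ if $b=0$. By Corollary \ref{cor}, the system is exactly null controllable if and only if $c\ne e^a$ or $b\ne0$.
\end{example}

\section{Conclusions}

For linear It\^o systems with constant coefficients and commensurate point delays, exact null controllability is characterized by two solutions of one B\'ezout equation, or equivalently by a finite subspace recursion. Condition (C1) alone characterizes approximate null controllability and open-loop stabilizability at every rate. Conditions (C2) and (C3) express that the successive corrections of the noise can be completed in finite time. Incommensurate and distributed delays, and the minimal control time, are not treated here.

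\end{document}
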